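# Perturb First, Transform Later: Universal Differentially Private Aggregation of Distributed Time-Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier perturbation algorithm of Rastogi and Nath reduces the noise in a private aggregate of length $n$ from $n/\epsilon$ to $k/\epsilon$ by keeping $k$ Fourier coefficients. The transform, and in the distributed setting $k$ as well, must be fixed before the release. We show that neither has to be fixed.

Our Edge Perturbation Algorithm (EPA) is a single pure $\epsilon$-differentially private release of a sum of series with entries in $[-1,1]$. It applies no transform and adds noise of size $n/\epsilon$. Yet for *every* $k$-dimensional model, post-processing recovers the aggregate with mean absolute error $O(k/\epsilon+\text{distance to the model})$. No logarithm is lost. For the Fourier basis, and any orthonormal basis with equally small entries, a fast decoder attains the corresponding root-mean-square bound and chooses $k$ itself.

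For $U$ series of bounded energy and $2/U\le\epsilon\le1$, a variant of EPA competes with every $\epsilon'$-private mechanism defined for all population sizes, where $\epsilon'=\Theta(\epsilon/\sqrt{\log\epsilon U})$. At each value of the aggregate, a (possibly inefficient) decoder matches that mechanism's worst-case median error, up to a constant factor and an additive $O(1/\epsilon')$. The factor $\sqrt{\log\epsilon U}$ is optimal when $\epsilon U$ is large and $n\ge\ln\epsilon U$.

Given an ideal primitive for sums and squares of sums, EPA needs no trusted server and tolerates collusion by half of the users at constant cost. Under the same collusion, every one-round protocol that uses only a secure sum loses a factor $\Omega(\log n)$, once $U$ is exponentially large in $n$.

## 1 Introduction

An aggregate time-series is collected once and then studied by many people. Consider three analysts who receive the same hourly traffic counts.

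**E1:** A planner wants the long-term trend, and expects the series to be close to its lowest frequencies.

**E2:** An engineer wants daily and weekly cycles, and expects a few large frequencies at unknown positions.

**E3:** An auditor wants the effect of road closures, and expects last year's series plus a step function.

Each analyst believes that the series has few degrees of freedom, and each belief leads to a different private algorithm. Rastogi and Nath [18] serve the first analyst with their algorithm FPA$_k$, which perturbs the first $k$ Fourier coefficients. This approach makes two commitments before any data is seen.

- **The model.** The privacy budget is spent on one representation. Everything outside it is lost to the other analysts.
- **The dimension.** Without a trusted server, the users in [18] must know $k$ in advance. Covering all dyadic values of $k$ by composition multiplies the noise by $\log n$.

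Random sketches [14, 15, 20] relax the first commitment, but their size is still tuned to the model. Gaussian noise followed by projection [16] avoids both commitments, but gives up pure privacy.

| Release | Fixed in advance | Noise error for $k$ coefficients | Privacy |
|---|---|---|---|
| Laplace, then projection | nothing | $\sqrt{nk}/\epsilon$ | pure |
| FPA$_k$ [18] | transform and $k$ | $k/\epsilon$ | pure |
| Random sketch [14, 15] | sketch size | $k/\epsilon$, up to logarithms | pure |
| Gaussian, then projection [16] | nothing | $\sqrt{k\log(1/\delta)}/\epsilon$ | approximate |
| **This paper** | **nothing** | $k/\epsilon$ | **pure** |

Table 1: What a release must know about its analyst

We remove both commitments under pure privacy.

► One release serves all models with the error of FPA$_k$, up to a constant factor (Theorems 4.2 and 4.3). For the first $k$ Fourier coefficients, even a trusted server that knows $k$ cannot do better, given $k/\epsilon$ users (Proposition 4.1).

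► The release can be generated with the squared Gaussian sums that [18] introduced for Laplace noise (Theorem 5.1). The squaring matters. If half of the users may collude, no one-round secure-sum protocol has the same guarantee uniformly in $U$ (Theorem 5.2).

► For series of bounded energy, one release competes with all tailor-made mechanisms, when these are judged on the worst database with the given aggregate. We determine the price of this universality, for $n\ge\ln\epsilon U$, to be $\Theta(\sqrt{\log\epsilon U})$ (Theorems 6.1 and 6.2). This is a high-dimensional, approximate counterpart of the universal optimality of geometric noise for a single count [8].

## 2 Preliminaries

### 2.1 Problem Setup and System Model

There are $U$ users. User $u$ holds a series $x_u\in\mathbb R^n$, and the aggregate is $Q=\sum_u x_u$. We normalize norms per time step:
$$\|z\|_1=\frac1n\sum_i|z_i|,\qquad \|z\|_2^2=\frac1n\sum_i z_i^2,\qquad \|z\|_\infty=\max_i|z_i|.$$
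Sections 4 and 5 assume *bounded series*, $\|x_u\|_\infty\le1$. Section 6 assumes only *bounded energy*, $\|x_u\|_2\le1$.

**Models and decoders.** A *model* is a nonempty set $F\subseteq\mathbb R^n$. A *decoder* is a randomized map from the release to an estimate $\tilde Q$. The decoder may depend on the model, while the release may not. The model is not chosen by looking at the noise. Selection among several models is done by the decoder.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $t_+=\max(t,0)$. $\mathrm{Exp}(\theta)$ is the exponential distribution with mean $\theta$. Arithmetic is over the reals.

### 2.2 Privacy Definition and Background

Two databases are neighbors if one arises from the other by replacing one user's series with zero.

**Definition 2.1.** *A release $A$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr[A(x)\in S]\le e^\epsilon\Pr[A(x')\in S]$ for all neighbors $x,x'$ and all events $S$.*

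Throughout, $0<\epsilon\le1$.

Call a basis $\phi_1,\dots,\phi_n$ *flat* if it is orthonormal for $\|\cdot\|_2$ and $\|\phi_j\|_\infty^2\le2$ for all $j$. The real Fourier, cosine and Hadamard bases are flat. Let $P_k$ be the projection on the first $k$ basis vectors, with $P_k$ the identity for $k\ge n$. Flatness gives $(P_k)_{ii}\le2k/n$. The reconstruction error is $\mathrm{RE}_k=\|Q-P_kQ\|_2$.

FPA$_k$ adds Laplace noise of scale $\sqrt k/\epsilon$ to each of the first $k$ coefficients. Its mean squared error is $\mathrm{RE}_k^2+2k^2/\epsilon^2$.

## 3 Sketch of our solution

**1) Noise with an edge.** Suppose that $Q$ is constant on a block of $n/k$ time steps and that each step receives noise of size $n/\epsilon$. Averaging Laplace noise over the block leaves error $\sqrt{nk}/\epsilon$. If the noise is instead exponential, the *minimum* over the block has error $k/\epsilon$. This is the error of FPA$_k$, although the noise does not depend on $k$.

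**2) One offset hides all edges.** A sharp edge violates pure privacy. However, one user moves every edge by at most $1$, so a single random offset of size $1/\epsilon$, shared by all time steps, restores privacy.

**3) Edges measure distance.** From an upper and a lower edge, the analyst can compute, for any candidate $f$, a Poisson count with mean proportional to $\epsilon\|f-Q\|_1$, up to an additive $O(1)$. A candidate at distance $k/\epsilon$ is therefore exposed except with probability $e^{-\Omega(k)}$. This suffices to search a $k$-dimensional model.

**4) Squares preserve the edge.** To tolerate collusion, users must generate more noise than privacy requires. Surplus additive noise blurs an edge. A sum of two squared Gaussians stays exponential however much variance is added.

## 4 Edge Perturbation Algorithm

### 4.1 The Algorithm

**Algorithm 4.1** EPA(**Inputs:** aggregate $Q$, parameter $\epsilon$)

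1. Set $\lambda=\epsilon/3$.
2. Draw independently $W\sim\mathrm{Exp}(1/\lambda)$ and $X_i^+,X_i^-\sim\mathrm{Exp}(n/\lambda)$ for $i=1,\dots,n$.
3. Return $Q_i^+=Q_i+X_i^+-W$ and $Q_i^-=Q_i-X_i^-+W$ for all $i$.

**Theorem 4.1 (Privacy).** *EPA is $\epsilon$-DP for bounded series.*

**Proof.** For an output $(y^+,y^-)$, put
$$v(Q)=\max\{0,\ \max_i(Q_i-y_i^+),\ \max_i(y_i^--Q_i)\}.$$
Given $W=w$, this output is possible exactly when $w\ge v(Q)$. In that case $X_i^++X_i^-=y_i^+-y_i^-+2w$. Its density is therefore
$$\Big(\frac\lambda n\Big)^{2n}e^{-\frac\lambda n\sum_i(y_i^+-y_i^-)}\int_{v(Q)}^\infty\lambda e^{-3\lambda w}\,dw .$$
Only the integral depends on $Q$, and it equals $\frac13e^{-\epsilon v(Q)}$. Between neighbors, $v$ changes by at most $1$. ∎

### 4.2 From Edges to Distances

For each $i$, the analyst starts at $Q_i^+$ and continues upward with independent $\mathrm{Exp}(n/\lambda)$ gaps. These points, including $Q_i^+$, are the *upper points*. The *lower points* continue downward from $Q_i^-$ in the same way.

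Given $W$, these form independent Poisson processes of intensity $\lambda/n$, on $(Q_i-W,\infty)$ and $(-\infty,Q_i+W)$ respectively. We call the collection a *sample of rate* $\lambda$. By assigning points to parts at random, the analyst can split it into samples of any rates with sum at most $\lambda$. The parts are independent given $W$.

Fix a sample of rate $\mu$ and a candidate $f\in\mathbb R^n$. Let $N_i^+(f)$ count the upper points below $f_i$, and let $N_i^-(f)$ count the lower points above $f_i$. Put $z=Q-f$. Given $W$, these counts are independent Poisson variables with means $\frac\mu n(W-z_i)_+$ and $\frac\mu n(W+z_i)_+$. For every real $t$,
$$|t|\le(W+t)_++(W-t)_+\le|t|+2W,\qquad |(W+t)_+-(W-t)_+-t|\le W.\tag{1}$$
Thus, given $W$, the total $N(f)=\sum_i(N_i^+(f)+N_i^-(f))$ is Poisson with mean between $\mu\|f-Q\|_1$ and $\mu(\|f-Q\|_1+2W)$.

**Lemma 4.1 (Selection).** *Let $\mathcal C$ be a countable family of candidates with nonnegative integer penalties $\pi(f)$, and put*
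$$\Gamma=\sum_{f\in\mathcal C}e^{-\pi(f)-\mu\|f-Q\|_1/4}.$$
*Let $\hat f$ minimize $N(f)+\pi(f)$. Then for every $f\in\mathcal C$,*
$$\mathbb E\big[\|\hat f-Q\|_1^2\mid W\big]^{1/2}\le4\|f-Q\|_1+8W+\frac4\mu\big(\pi(f)+(\ln\Gamma)_++3\big).$$

**Proof.** Assume $\Gamma<\infty$ and condition on $W$. A Poisson variable $N$ with mean $m$ satisfies $\mathbb Ee^{-N}\le e^{-m/2}$ and $\mathbb EN^2\le(m+1)^2$. Put
$$\Xi=\tfrac\mu4\|\hat f-Q\|_1-N(\hat f)-\pi(\hat f)-\ln\Gamma.$$
Bounding the term of $\hat f$ by the sum over all candidates gives $\mathbb Ee^\Xi\le1$. Hence $\Pr[\Xi>t]\le e^{-t}$ and $\mathbb E\Xi_+^2\le2$. By minimality,
$$\tfrac\mu4\|\hat f-Q\|_1\le N(f)+\pi(f)+(\ln\Gamma)_++\Xi_+ .$$
Minkowski's inequality finishes the proof. ∎

### 4.3 Analyzing accuracy

**Definition 4.1.** *A model has dimension at most $k$, for an integer $k\ge1$, if for all $r>0$ and $t\ge1$, each $r$-separated subset of it has at most $(5t)^k$ points in any ball of radius $tr$. Distances are in $\|\cdot\|_1$.*

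**Example 4.1.** An affine subspace of dimension $k$ has dimension at most $k$, by comparing volumes. A union of $M$ such subspaces has dimension at most $k+\lceil\ln M\rceil$. So the series with $k$ nonzero coefficients in a given basis have dimension $O(k\log(en/k))$. The same holds for a known baseline plus a step function with $k$ pieces. This covers E1–E3.

**Theorem 4.2 (Utility).** *Let $F_1,F_2,\dots$ be models of dimensions at most $k_1,k_2,\dots$, with $\sum_je^{-k_j}\le1$. There is a decoder for EPA such that, for every $Q$,*
$$\mathbb E\|\tilde Q-Q\|_1\lesssim\inf_j\Big(\frac{k_j}\epsilon+\inf_{f\in F_j}\|f-Q\|_1\Big).$$

This decoder searches a net and is inefficient in general. For flat bases there is a fast decoder, and it controls the stronger norm $\|\cdot\|_2$.

**Theorem 4.3 (Choosing the right $k$).** *For every flat basis there is a decoder for EPA such that, for every $Q$,*
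$$\mathbb E\|\tilde Q-Q\|_2^2\lesssim\min_{1\le k\le n}\Big(\mathrm{RE}_k^2+\frac{k^2}{\epsilon^2}\Big).$$
*It applies the transform and its inverse $O(\log n\log\log n)$ times, and uses $n\,\mathrm{polylog}(n)$ further arithmetic operations and random draws.*

So EPA matches FPA$_k$ with the best $k$, in every flat basis at once. The term $k/\epsilon$ cannot be improved.

**Proposition 4.1.** *Let $160\le k\le n$ and $U\ge k/\epsilon$. Every $\epsilon$-DP estimator has $\mathbb E\|\tilde Q-Q\|_1\gtrsim k/\epsilon$ on some database of bounded series whose aggregate is spanned by the first $k$ real Fourier vectors.*

These three results are proved in Appendix A.

## 5 Distributed EPA

We now remove the trusted server. At least $h$ users are honest, and the others may collude with the aggregator.

### 5.1 Protocol with Squares of Sums

We assume an ideal *sum-and-square primitive*. Users privately submit numbers. The aggregator learns only prescribed linear combinations of sums $\sum_uy_u$ and squares of sums $(\sum_uy_u)^2$. Colluders may submit anything that is independent of the honest users' data and coins.

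This is the computation that the threshold Paillier protocol of [18] is designed to perform, with work per user independent of $U$. We analyze the ideal primitive. A cryptographic implementation would give computational privacy.

**Algorithm 5.1** Distributed EPA

1. For each of the $2n+1$ variables of law $\mathrm{Exp}(\theta)$ in Algorithm 4.1, each user $u$ draws two independent centered Gaussians $y_u,y_u'$ of variance $\theta/(2h)$.
2. That variable is replaced by $(\sum_uy_u)^2+(\sum_uy'_u)^2$.
3. The users submit their series and their Gaussians. The primitive reveals $Q^+$ and $Q^-$.

**Theorem 5.1.** *With the ideal primitive and at least $h$ honest users, Algorithm 5.1 is $\epsilon$-DP for the honest users. If all users follow it, its output has exactly the law of $\mathrm{EPA}(Q,\epsilon h/U)$.*

**Proof.** The squares of two independent centered Gaussians of variance $\theta/2$ add up to an $\mathrm{Exp}(\theta)$ variable. If everyone follows the protocol, each mean $\theta$ is multiplied by $U/h$. This proves the second claim.

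For privacy, fix $h$ honest users. Condition on the Gaussians of all other users and on the colluders' submissions. Each noise variable becomes $(Y+a)^2+(Y'+a')^2$, where $a,a'$ are constants and $Y,Y'$ have variance $\theta/2$. With $b=a^2+a'^2$, its Laplace transform is
$$\frac1{1+s\theta}\exp\Big(\frac b\theta\Big(\frac1{1+s\theta}-1\Big)\Big).$$
This is the transform of an $\mathrm{Exp}(\theta)$ variable plus an independent compound Poisson variable. So the output is distributed as EPA on the honest aggregate, plus an independent vector whose law does not depend on the honest data. Apply Theorem 4.1. ∎

For $h=U/2$, the setting of [18], the bounds of Section 4 lose only a factor $2$.

### 5.2 Protocols with Sums Alone

A *one-round secure-sum protocol* has public coins. Each user maps its series, using independent private coins, to an element of an abelian group. The maps are arbitrary and may differ between users. The aggregator sees the public coins and the sum of the messages.

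The protocol is $\epsilon$-DP with $h$ honest users if, for every set of at least $h$ users, the public coins and the sum of that set's messages are together $\epsilon$-DP. This includes shuffle protocols that are robust to collusion [2], because a multiset of messages is a sum of histograms.

For $h=U$, EPA is such a protocol, since an exponential variable is a sum of $U$ Gamma shares. Collusion changes this.

Let $k\le n$ be powers of two, and cut time into $k$ equal blocks. For $\sigma\in\{\pm1\}^n$, let $V_{\sigma,k}$ consist of the series that equal a multiple of $\sigma$ on each block. This space is spanned by the first $k$ vectors of a flat basis, namely the Walsh basis multiplied by $\sigma$.

**Theorem 5.2.** *Let $n$ be a power of two, $h\le U/2$, and $U\ge Cn3^n/\epsilon$ for a large absolute constant $C$. Consider a one-round secure-sum protocol for bounded series that is $\epsilon$-DP with $h$ honest users. Suppose that for all $q_0\in\mathbb Z^n$, $\sigma$ and $k$, some decoder achieves $\mathbb E\|\tilde Q-Q\|_1\le Lk/\epsilon$ whenever $Q\in q_0+V_{\sigma,k}$. If $L\ge1$, then $L\gtrsim\log n$.*

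The proof is in Appendix B. For these models and $h=U/2$ the bound is tight. For each $k$, release one time step per block with Laplace noise of scale $k(1+\log_2n)/\epsilon$, generated from Gamma shares.

## 6 Extension: Competing with Every Mechanism

So far the benchmark has been the dimension of a model. We now compare with an arbitrary private mechanism. Series have bounded energy, which is the condition to which FPA$_k$ calibrates its noise.

Let $M$ be a mechanism with outputs in $\mathbb R^n$, defined on databases of $3U$ users. Any mechanism defined for all population sizes qualifies. Its *error profile* is
$$r_M(q)=\inf\big\{r:\ \Pr[\|M(x)-q\|_2\le r]\ge\tfrac12\text{ for every database $x$ with aggregate }q\big\}.$$
The mechanism may use a trusted server and any prior knowledge of the aggregate.

We use the following standard form of the Euclidean section theorem for $\ell_1$ [7]. There is an absolute constant $C$ such that a $Cn\times n$ matrix $G$ of independent centered Gaussians of variance $1/n$ satisfies, with probability at least $1/2$,
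$$\tfrac12\|z\|_2\le\|Gz\|_1\le\|z\|_2\quad\text{for all }z.\tag{2}$$
Here $\|Gz\|_1$ is normalized by the number of rows.

**Algorithm 6.1** Projected EPA

1. Draw a public matrix $G$ conditioned on (2). Set $T=\sqrt{2\ln\epsilon U}$.
2. Each user clips the entries of $Gx_u/T$ to $[-1,1]$.
3. Apply EPA to the sum $\hat Q$ of the clipped vectors.

This is $\epsilon$-DP by Theorem 4.1. It can be distributed by Algorithm 5.1.

**Theorem 6.1 (Universality).** *Let $\epsilon U\ge2$ and $\epsilon'=\epsilon/(24T)$. For every $\epsilon'$-DP mechanism $M$ on $3U$ series of bounded energy, there is a decoder for Projected EPA such that, on every database of $U$ such series,*
$$\mathbb E\|\tilde Q-Q\|_2\lesssim r_M(Q)+1/\epsilon'.$$

The loss in the privacy parameter does not depend on $n$. It is also necessary, even with a trusted server.

**Theorem 6.2 (Price of universality).** *Let $\epsilon U$ exceed a large absolute constant, and let $n\ge\ln\epsilon U$. Suppose that an $\epsilon$-DP release for $U$ series of bounded energy has, for every $\epsilon'$-DP mechanism $M$ as above, a decoder with $\mathbb E\|\tilde Q-Q\|_2\le A\,(r_M(Q)+1/\epsilon')$ on every database. Then $A\epsilon/\epsilon'\gtrsim\sqrt{\log\epsilon U}$.*

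Both proofs are in Appendix C.

## 7 Related Work

**Transforms and sketches.** Rastogi and Nath [18] choose $k$ privately when a trusted server exists, and Ács et al. [1] refine this choice. Both fix the transform. The compressive mechanism [14], Nikolov's Johnson–Lindenstrauss mechanism [15] and the sketch-and-decode framework [20] perturb a random projection and then decode. They are the closest predecessors of Algorithm 6.1. They gain accuracy by shrinking the sketch to suit the model, whereas ours has one size for all models. Cai et al. [6] prove logarithmic costs of adaptation in a different problem, federated density estimation.

**Universal mechanisms.** Ghosh et al. [8] show that geometric noise on one count is optimal for all Bayesian analysts with monotone losses. Brenner and Nissim [5] rule out such exact optimality for sums and histograms. Theorems 6.1 and 6.2 concern approximate optimality for Euclidean error.

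**Sources of the techniques.** The density in Theorem 4.1 is a relative of the $K$-norm mechanism [11] and its $\ell_\infty$ case [19]. The shared offset resembles the noisy threshold of the sparse vector technique. Our packing arguments follow [11]. It is classical that noise with an edge allows faster estimation; see [17] for bounded noise and [13] for one-sided noise. Lemma 4.1 follows the minimum-complexity method [3], Definition 4.1 follows the metric dimension used by Birgé [4], and block thresholding appears in [10]. Our contribution is to show that pure privacy can keep the edges, and that they make one release accurate at all dimensions.

**Distributed noise.** Additive noise shares are the usual companion of secure sums [9, 12]. The construction from squared Gaussian sums is due to [18]. Theorems 5.1 and 5.2 give a task on which that construction is provably stronger.

## 8 Conclusion

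Under pure differential privacy, the choice of a transform and of its dimension can be left to the analyst. For bounded series this costs a constant factor relative to FPA$_k$. For long series of bounded energy, competing with all mechanisms costs $\Theta(\sqrt{\log\epsilon U})$.

We have not optimized constants or run experiments. The decoders of Theorems 4.2 and 6.1 are not efficient in general. We do not know whether Theorem 5.2 holds for polynomially many users, or when a strict majority is honest.

## A Edge Perturbation Algorithm

### A.1 Proof of Theorem 4.2

Let $\mathcal C_j$ be a maximal $r_j$-separated subset of $F_j$, where $r_j=8k_j/\lambda$. It is countable, and every point of $F_j$ lies within $r_j$ of it. Group its points into the shells $(t-1)r_j\le\|f-Q\|_1<tr_j$. Then
$$\sum_{f\in\mathcal C_j}e^{-\lambda\|f-Q\|_1/4}\le\sum_{t\ge1}\big(5te^{-2(t-1)}\big)^{k_j}\le\Big(\frac5{(1-e^{-2})^2}\Big)^{k_j}\le e^{2k_j}.$$
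Give the members of $\mathcal C_j$ the penalty $3k_j$, and take the disjoint union over $j$. Then $\Gamma\le\sum_je^{-k_j}\le1$. Apply Lemma 4.1 with $\mu=\lambda$, and use $\mathbb EW=1/\lambda$. ∎

### A.2 Proof of Theorem 4.3

Put $s_k=\mathrm{RE}_k+k/\lambda$ and $J=\lceil\log_2\log_2 8n\rceil$. Split the sample into three parts of rate $\lambda/4$ and parts of rates $\mu_j=2^{-j-2}\lambda$ for $1\le j\le J$.

For a part of rate $\mu$, define the *correction*
$$D(f)_i=f_i+\frac n\mu\big(N_i^-(f)-N_i^+(f)\big).$$
Suppose that $f$ was computed from other parts, and condition on $f$ and $W$. By (1),
$$D(f)=Q+b+\xi,\qquad\|b\|_\infty\le W,$$
where $b$ is fixed and the $\xi_i$ are independent and centered, with variances at most $\frac n\mu(|Q_i-f_i|+2W)$. Since $(P_k)_{ii}\le2k/n$,
$$\mathbb E\big[\|P_kD(f)-Q\|_2^2\mid f,W\big]\le\mathrm{RE}_k^2+W^2+\frac{2k}\mu\big(\|f-Q\|_1+2W\big).\tag{3}$$

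**Step 1: an estimate for each $k$.** Let $f^{(J+1)}_i$ be the lowest upper point at time $i$ in the first part of rate $\lambda/4$. Its root-mean-square error is at most $8n/\lambda$. For $j=J,\dots,1$, set $f^{(j)}=P_kD(f^{(j+1)})$, using the part of rate $\mu_j$. Put
$$u_j=\max\big\{1,\ (\mathbb E\|f^{(j)}-Q\|_2^2)^{1/2}/s_k\big\}.$$
We have $\|\cdot\|_1\le\|\cdot\|_2$, $\mathbb EW^2=2/\lambda^2$ and $1/\lambda\le k/\lambda\le s_k$. So (3) gives
$$u_j^2\le2+2^{j+3}(u_{j+1}+2)\le2^{j+5}u_{j+1}.$$
Since $u_{J+1}\le8n$,
$$\log_2u_1\le\sum_{j\ge1}(j+5)2^{-j}+2^{-J}\log_28n\le8.$$
Thus $f_k:=f^{(1)}$ satisfies $\mathbb E\|f_k-Q\|_2^2\lesssim s_k^2$. Compute $f_k$ for $k=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, reusing the same parts.

**Step 2: a pilot.** Use the second part of rate $\lambda/4$ to select $g$ among the $f_k$, with penalties $\pi(f_k)=k$. Here $\Gamma\le1$. Lemma 4.1, applied conditionally on the candidates, gives
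$$\mathbb E\|g-Q\|_1^2\lesssim s_k^2\quad\text{for all }k\le n.\tag{4}$$
We used that rounding $k$ up to a power of two at most doubles $s_k$.

**Step 3: thresholding.** Compute $D=D(g)$ from the last part, of rate $\mu=\lambda/4$. Let $\Pi_0=P_1$ and $\Pi_j=P_{2^j}-P_{2^{j-1}}$, and put $t_j=2^j/\mu$. Output
$$\tilde Q=\sum_j\Pi_jD\cdot\mathbf 1\big[\|\Pi_jD\|_2\ge2t_j\big].$$

Condition on $g$ and $W$. Write $D=Q'+\xi$ with $Q'=Q+b$. Let $\nu\le\mu(\|g-Q\|_1+2W)$ be the mean of $N(g)$. Each counted point contributes to $\Pi_jD$ a vector of squared norm at most $2^{j+1}/\mu^2$. Hence
$$\mathbb E\|\Pi_j\xi\|_2^2\lesssim2^j\nu/\mu^2,\qquad\mathbb E\|\Pi_j\xi\|_2^6\lesssim\big(2^j(\nu+1)/\mu^2\big)^3.\tag{5}$$
For the second bound, subtract an independent copy of $\xi$, which can only increase the moment. The difference is a sum of $\mathrm{Poisson}(2\nu)$ many such vectors with independent random signs. Now apply Khintchine's inequality in Hilbert space, $\mathbb E\|\sum\pm a_l\|^6\le15(\sum\|a_l\|^2)^3$.

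Let $\ell_j=\|\Pi_j(\tilde Q-Q')\|_2$. It equals $\|\Pi_j\xi\|_2$ if block $j$ is kept and $\|\Pi_jQ'\|_2$ otherwise. Therefore
$$\ell_j\le\|\Pi_j\xi\|_2+2t_j,\qquad\ell_j^2\le\|\Pi_jQ'\|_2^2+\|\Pi_j\xi\|_2^6/t_j^4.$$
The second inequality holds because a kept block with $\|\Pi_j\xi\|_2\le t_j$ has $\|\Pi_jQ'\|_2\ge t_j$.

Fix $k$ and put $K=k+\nu+1$. Use the first inequality for $2^j\le2K$. Use the second for the remaining blocks, which are orthogonal to the range of $P_k$. By (5),
$$\sum_j\mathbb E\ell_j^2\lesssim\frac{K^2}{\mu^2}+(\mathrm{RE}_k+W)^2+\sum_{2^j>2K}\frac{K^3}{2^j\mu^2}\lesssim\frac{K^2}{\mu^2}+\mathrm{RE}_k^2+W^2.$$
Finally use $\|Q'-Q\|_2\le W$, remove the conditioning, and apply (4). This gives $\mathbb E\|\tilde Q-Q\|_2^2\lesssim s_k^2$ for every $k$.

The decoder computes $O(J\log n)$ projections. Each part is queried at $O(\log n)$ heights per time step, and the counts can be drawn as Poisson increments between the sorted heights. ∎

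### A.3 Proof of Proposition 4.1

Let $m=\lceil k/2\rceil$, $\Delta=\lceil4n/m\rceil$ and $B=\lfloor n/\Delta\rfloor\ge\lfloor m/5\rfloor\ge16$. The Fejér kernel
$$\Phi(t)=\Big(\frac{\sin(\pi mt/n)}{m\sin(\pi t/n)}\Big)^2$$
and its translates are spanned by the first $2m-1\le k$ Fourier vectors. We have $0\le\Phi\le1$. Moreover $\Phi(t)\ge0.8$ for $|t|\le n/(4m)$, and $\Phi(t)\le(\Delta/(8|t|))^2$ for $|t|\le n/2$.

For $\theta\in\{\pm1\}^B$, put $f_\theta(t)=\frac12\sum_b\theta_b\Phi(t-b\Delta)$. Summing the tails shows that $\|f_\theta\|_\infty\le1$, and that $\theta_bf_\theta\ge1/3$ within $n/(4m)$ of $b\Delta$. Each disagreement between $\theta$ and $\theta'$ thus adds at least $1/(6m)$ to $\|f_\theta-f_{\theta'}\|_1$.

The Gilbert–Varshamov bound gives at least $e^{B/8}$ sign vectors at pairwise Hamming distance at least $B/4$. Their series are $c$-separated for an absolute $c>0$. Let $t=\lfloor B/(16\epsilon)\rfloor$ users hold $f_\theta$, and let the others hold zero.

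Suppose that on each such database the error is below $ct/2$ with probability at least $1/2$. On the zero database these disjoint events would have total probability at least $\frac12e^{B/8-\epsilon t}>1$. So some database has expected error at least $ct/4\gtrsim k/\epsilon$. ∎

## B Protocols with Sums Alone

### B.1 A Smooth Posterior

The next lemma handles arbitrary nonlinear releases. We write $[z]$ for coordinatewise rounding.

**Lemma B.1.** *Let $K=\lceil(d\ln3+7)/\epsilon\rceil$. Consider databases of at least $3^dK$ users with series in $\{-1,0,1\}^d$. There are a random database $x$ and a random $S\in\mathbb Z^d$, equal to the aggregate of $x$ except with probability $10^{-3}$, with the following property. For every $\epsilon$-DP release $A$ there is a pair $(Y,Z)$, with $Z\in\mathbb R^d$, such that:*

*(i) the law of $(Y,[Z])$ is at most $e^2$ times the law of $(A(x),S)$;*

*(ii) given $Y$ and $Z_{-i}$, the coordinate $Z_i$ has an absolutely continuous density $p_i$, and the variations $\tau_i=\int|p_i'|$ satisfy $\sum_i\mathbb E\tau_i\le2\epsilon$.*

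**Proof.** For each $v\in\{-1,0,1\}^d$, draw an independent integer $c_v$ with probability proportional to $e^{-\epsilon|c_v|}$. Put $S=\sum_vc_vv$. Reserve $K$ users for each $v$. The first $\min(|c_v|,K)$ of them hold $\mathrm{sign}(c_v)v$, and all other users hold zero. Truncation occurs with probability at most $3^de^{-\epsilon K}\le10^{-3}$.

Let $p(y,q)$ be the joint density of $(A(x),S)$, taken in $y$ with respect to the law of $A$ on the zero database. Increasing $c_v$ by one changes its probability by a factor at most $e^\epsilon$. It also moves $x$ at most to a neighbor. So $p(y,q+v)\ge e^{-2\epsilon}p(y,q)$ for almost all $y$. Hence $\ln p(y,\cdot)$ is $2\epsilon$-Lipschitz on $\mathbb Z^d$ for $\|\cdot\|_\infty$. Extend it to $\mathbb R^d$, with the same constant, by
$$\varphi_y(z)=\inf_q\big(\ln p(y,q)+2\epsilon\|z-q\|_\infty\big).$$

Let $(Y,Z)$ have density proportional to $e^{\varphi_y(z)}$. Since $|\varphi_y(z)-\ln p(y,[z])|\le\epsilon$, the normalizing constant is at least $e^{-\epsilon}$, and (i) follows. The Lipschitz bound gives $\sum_i|\partial_i\varphi_y|\le2\epsilon$ almost everywhere. Since $\tau_i=\mathbb E[\,|\partial_i\varphi_Y(Z)|\mid Y,Z_{-i}]$, (ii) follows. ∎

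### B.2 Convolution Removes Edges

Write $\mathcal I$ for mutual information in nats.

**Lemma B.2.** *Let $X$ be the sum of two independent integer variables, each with a mass function $a$ that satisfies $\sum_x|a(x+1)-a(x)|\le\tau$. Let $v$ be an independent uniform sign. Then*
$$\sum_{R=1,2,4,\dots}\frac{\mathcal I(v;X-Rv)}R\lesssim\tau.$$

**Proof.** Fix $R$ and put $s=2R\tau$. Let $p$ be the mass function of $X$. Put $\Delta p(x)=p(x+2R)-p(x)$ and $w(x)=p(x+2R)+p(x)$. Applying one difference to each factor of the convolution gives
$$\sum_x|\Delta p(x)|\le s,\qquad\sum_x|\Delta^2p(x)|\le s^2.$$
For every integer $m\ge1$,
$$0\le p(x+2Rm)=p(x)+m\Delta p(x)+\sum_{l=0}^{m-2}(m-1-l)\Delta^2p(x+2Rl).$$
This identity and its mirror image give
$$|\Delta p(x)|\le\frac{w(x)}m+\sum_{|l|<m}|\Delta^2p(x+2Rl)|.$$
The information about a uniform sign is at most the expected square of its posterior mean. Using $|\Delta p|\le w$, we obtain
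$$\mathcal I(v;X-Rv)\le\frac12\sum_x\frac{\Delta p(x)^2}{w(x)}\le\frac12\Big(\frac sm+2ms^2\Big).$$
For $s\le1$ take $m=\lceil s^{-1/2}\rceil$. For $s>1$ use $\mathcal I\le\ln2$. In both cases $\mathcal I\le3\min\{1,(2R\tau)^{3/2}\}$. Divide by $R$ and sum the two geometric series. ∎

### B.3 Proof of Theorem 5.2

Split the users into two halves of at least $h$ users each. For almost every value of the public coins, each half's message sum is $\epsilon$-DP on the finitely many databases of Lemma B.1. Given the coins, apply that lemma with $d=n$ to the two halves independently.

Let $Y$ consist of the coins and both message sums. In the *real experiment*, $S$ is the sum of the two vectors called $S$ in the lemma. In the *smooth experiment*, $S=[Z']+[Z'']$, where $Z'$ and $Z''$ belong to the two halves. By (i), the smooth law of $(Y,S)$ is at most $e^4$ times its real law.

Let $v\in\{\pm1\}^n$ be independent and uniform. In the smooth experiment, put $\mathcal I_R=\mathcal I(v;Y,S-Rv)$.

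**Upper bound.** The $v_i$ are independent, and independent of $(Y,Z',Z'')$. The chain rule and data processing therefore give
$$\mathcal I_R\le\sum_i\mathcal I(v_i;Y,S-Rv\mid v_{-i})\le\sum_i\mathcal I(v_i;S_i-Rv_i\mid Y,Z'_{-i},Z''_{-i}).$$
Under the last conditioning, $[Z'_i]$ and $[Z''_i]$ are independent. Rounding does not increase variation, so Lemma B.2 applies with $\tau=\tau_i'+\tau_i''$. By (ii),
$$\sum_{R=1,2,4,\dots}\mathcal I_R/R\lesssim\epsilon.\tag{6}$$

**Lower bound.** Fix $k$, and let $R$ be the least power of two that is at least $400Lk/\epsilon$. Generate $v$ by choosing uniform $\sigma\in\{\pm1\}^n$ and $\theta\in\{\pm1\}^k$, and setting $v_i=\sigma_i\theta_b$ for $i$ in block $b$.

An observer who sees $\sigma$, $Y$ and $q_0=S-Rv$ knows that $S\in q_0+V_{\sigma,k}$. It runs the decoder for that model, and guesses $\theta_b$ to be the sign of $\sum_{i\in b}\sigma_i(\tilde Q_i-q_{0,i})$. Each wrong guess contributes at least $R/k$ to $\|\tilde Q-S\|_1$.

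In the real experiment, the expected fraction of wrong guesses is thus at most $1/400+2\cdot10^{-3}$. In the smooth experiment it is at most $e^4$ times this, which is below $1/4$. Fano's inequality for each block, with the concavity of binary entropy, gives
$$\mathcal I_R\ge\mathcal I(\theta;Y,S-Rv\mid\sigma)\ge k/8.$$
So $\mathcal I_R/R\gtrsim\epsilon/L$. The $1+\log_2n$ values of $k$ give distinct values of $R$. Comparing with (6) yields $L\gtrsim\log n$. ∎

## C Competing with Every Mechanism

### C.1 Proof of Theorem 6.1

**A codebook from $M$.** Put $\rho(q)=r_M(q)+1/\epsilon'$. Consider the closed $\|\cdot\|_2$-balls $B_q$ with center $q$ and radius $\rho(q)$, for all $q$ with $\|q\|_2\le U$ and $\rho(q)<\infty$. For $l=0,1,\dots$ in turn, choose a maximal family of balls with $2^l\le\epsilon'\rho(q)<2^{l+1}$ that are disjoint from each other and from those already chosen. Let $\mathcal C$ be the set of centers. It is finite, and it does not depend on the data.

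Fix a database $x$ with aggregate $Q$. We may assume $\rho(Q)<\infty$. The ball $B_Q$ meets a chosen ball of radius at most $2\rho(Q)$, so
$$\min_{f\in\mathcal C}\|f-Q\|_2\le3\rho(Q).\tag{7}$$
Pad $x$ with $2U$ users who hold zero. For $f\in\mathcal C$, giving suitable series to $\lceil\|f-Q\|_2\rceil\le2U$ of them changes the aggregate to $f$. The privacy of $M$ gives
$$\Pr[M(x)\in B_f]\ge\tfrac12e^{-\epsilon'(\|f-Q\|_2+1)}.$$
Since the balls are disjoint,
$$\sum_{f\in\mathcal C}e^{-\epsilon'\|f-Q\|_2}\le2e.\tag{8}$$

**Clipping.** Put $\kappa=\|T\hat Q-GQ\|_1$. For a standard Gaussian $g$, we have $\mathbb E(|g|-T)_+\le e^{-T^2/2}/T\le1/(\epsilon U)$. Sum this over the users. Conditioning on (2) at most doubles the expectation, so $\mathbb E\kappa\le2/\epsilon$. By (2), for every $f$,
$$\tfrac12\|f-Q\|_2-\kappa\le T\,\|Gf/T-\hat Q\|_1\le\|f-Q\|_2+\kappa.\tag{9}$$

**Decoding.** Output the $f\in\mathcal C$ that minimizes $N(Gf/T)$. Condition on $G$ and apply Lemma 4.1 to $\hat Q$, with zero penalties and $\mu=\lambda=8T\epsilon'$. By (8) and (9),
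$$\Gamma\le2e\cdot e^{\lambda\kappa/(4T)}.$$
The lemma, together with (7) and (9), gives
$$\mathbb E\big[\|\tilde Q-Q\|_2\mid G\big]\lesssim\rho(Q)+\kappa+T/\lambda.$$
Both $\mathbb E\kappa$ and $T/\lambda$ are at most $1/\epsilon'$. ∎

### C.2 Proof of Theorem 6.2

Put $d=\lfloor\frac12\ln\epsilon U\rfloor$. For large $\epsilon U$ we have $4\le d\le n$ and $3^dK\le U$, with $K$ as in Lemma B.1. Fix orthonormal series $b_1,\dots,b_d$, and identify $q\in\mathbb R^d$ with $d^{-1/2}\sum_iq_ib_i$. Vectors in $\{-1,0,1\}^d$ then have bounded energy, so Lemma B.1 applies to the release.

For each $i$ and each $q_{-i}\in\mathbb Z^{d-1}$, consider the line on which only $q_i$ varies. Let $M$ add Laplace noise of scale $1/\epsilon'$ to the coefficient of $b_i$ in the aggregate, and output the corresponding point of the line. This mechanism is $\epsilon'$-DP, and $r_M\le1/\epsilon'$ on the line.

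By hypothesis, a decoder that is told $q_{-i}$ therefore estimates $q_i$ with expected error at most $a=2A\sqrt d/\epsilon'$. Apply it to $(Y,[Z]_{-i})$. By Markov's inequality and (i), it misses $[Z_i]$ by more than $40a$ with probability at most $e^2(1/40+10^{-3})<1/2$.

So with probability at least $1/2$, the coordinate $Z_i$ lies in an interval of length $80a+1$ determined by $Y$, $Z_{-i}$ and the decoder's coins. A density with variation $\tau_i$ is bounded by $\tau_i/2$. Hence $1\le(80a+1)\,\mathbb E\tau_i$. Summing over $i$ and using (ii) gives
$$d\le2\epsilon(80a+1).$$
Since $d\ge4$ and $\epsilon\le1$, we get $a\ge d/(320\epsilon)$. That is, $A\epsilon/\epsilon'\ge\sqrt d/640$. ∎
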